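\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ALG}{\mathcal{B}}
\newcommand{\OPT}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BAL}{\mathrm{BAL}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{A Short Derivation of the Optimal Static Buy-and-Hold Strategy
for Markets with Bounded Daily Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For buy-and-hold trading with bounded daily returns and a known
horizon, Chen, Kao, Lyuu, and Wong showed that their \emph{balanced
strategy} is the unique optimal static online algorithm, and they found
its exact competitive ratio.  We give a short, self-contained proof of
their whole theorem.  Once time is extended to all the integers, the
same two-sided geometric series yields both the upper and the lower
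bound, and uniqueness follows by comparing two inputs.  The proof needs
no minimax theorem, linear programming theory, or determinant.
\end{abstract}

\section{Introduction}\label{sec:intro}
An \emph{online} algorithm must answer each item of its input while the
later items are still hidden.  Suppose that such an algorithm $\ALG$
earns $\ALG(\vec e)$ in expectation on the input $\vec e$, and that
$\OPT(\vec e)$ is the most that could be earned with hindsight.  The
\emph{competitive ratio} of $\ALG$ over a set $E$ of admissible inputs
is
\[
  \Upsilon_\ALG=\sup_{\vec e\in E}\frac{\OPT(\vec e)}{\ALG(\vec e)}.
\]
Throughout, the adversary is \emph{oblivious}: the input does not depend
on the random choices of $\ALG$.

In the \emph{buy-and-hold trading problem}, an investor has $n\ge2$ days
in which to spend one dollar on a security, and may never sell.  On day
$i$, a dollar buys $e_i$ shares; this number is the \emph{exchange
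rate}.  The earnings are the shares held at the end.  In the
\emph{bounded daily return model}, each rate is between $1/\beta$ and
$\alpha$ times the preceding one, where $\alpha,\beta>1$.  The investor
knows $n$, $\alpha$, and $\beta$.  An algorithm is \emph{static} if its
expected spending on each day does not depend on the rates.

Chen, Kao, Lyuu, and Wong \cite[Theorem~3.4]{CKLW} solved the static
case.  Write $D=n\alpha\beta-(n-1)(\alpha+\beta)+(n-2)$.  Their
\emph{balanced strategy} $\BAL$ spends $b_i$ on day $i$, where
\begin{equation}\label{eqn:bal}
  b_1=\frac{\alpha(\beta-1)}{D},\qquad
  b_i=\frac{(\alpha-1)(\beta-1)}{D}\quad(1<i<n),\qquad
  b_n=\frac{(\alpha-1)\beta}{D}.
\end{equation}
They proved that $\BAL$ has competitive ratio $r=D/(\alpha\beta-1)$,
that it attains this ratio on each of $n$ inputs called downturns, and
that every static algorithm with other expected amounts has a larger
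ratio.

We reprove all three assertions by letting time run over the integers.
On this longer axis, $\BAL$ acts as an investor who spends the same
amount every day, and its larger first and last amounts account for the
days outside the horizon.  The adversary takes a single peak and slides
it through all positions.  Summing the peak over the days gives the
upper bound, and summing it over the positions gives the lower bound.

Earlier, El-Yaniv, Fiat, Karp, and Turpin \cite{EFKT} studied one-way
trading with rates confined to a fixed interval.  For rates constrained
by the preceding rate, Zhang, Xu, Zheng, and Dong \cite{ZXZD} gave
optimal algorithms without the static restriction, and Fung \cite{Fung}
treated two-way trading.  For the static theorem, the only previous
proof known to us is the original one, which solves a matrix game.  The
strategy, the downturns, and the simple estimate (\ref{eqn:above}) below
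all come from \cite{CKLW}.  Proving a lower bound by averaging over
inputs is the easy half of Yao's principle \cite{Yao}, and our use of
the equality case is the familiar idea of complementary slackness.

Related ideas occur in work on the magnitude of metric spaces.  If
$\alpha=\beta$, then $r$ is the magnitude of $n$ collinear points with
spacing $\ln\alpha$, which Leinster and Willerton computed by inverting
a matrix \cite[Theorem~4]{LW}.  Our use of shift invariance parallels
Speyer's observation that a finite homogeneous space has a constant
weighting \cite[Theorem~1]{LW}.  Replacing the mass of a deleted region
by masses on its boundary is the balayage of potential theory; Willerton
\cite[Lemma~3]{Wil} makes such a replacement on the real line.  None of
the cited results is assumed in our proof.

Section~\ref{sec:axis} proves the two bounds.
Section~\ref{sec:static} deduces the theorem and compares the argument
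with the original one.  Section~\ref{sec:open} raises two questions
about the method.

\section{Analysis on an unbounded time axis}\label{sec:axis}

\subsection{Notations}
A sequence $\vec e=\langle e_1,\ldots,e_n\rangle$ is \emph{admissible}
if $e_{i-1}/\beta\le e_i\le\alpha e_{i-1}$ for $1\le i\le n$, where
$e_0=1$.  Let $\cS$ be a deterministic or randomized static algorithm
whose expected spending on day $i$ is $s_i$, so that $s_i\ge0$ and
$\sum_{i=1}^n s_i=1$.  Then
\[
  \OPT(\vec e)=\max_{1\le i\le n}e_i,\qquad
  \cS(\vec e)=\sum_{i=1}^n s_ie_i.
\]
We use these formulas for all positive sequences.  Their quotient is
unchanged when $\vec e$ is multiplied by a positive constant.  As in
\cite{CKLW}, static algorithms with the same amounts $s_1,\ldots,s_n$
are identified, and a static algorithm is \emph{optimal} if no static
algorithm has a smaller competitive ratio.

For $1\le j\le n$, the \emph{downturn} $\vec e_j$ is the admissible
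sequence whose rate is multiplied by $\alpha$ on each of the first $j$
days and divided by $\beta$ on each later day.  The \emph{peak} is the
function $t$ on $\ZZ$ given by
\[
  t(k)=\alpha^{k}\quad(k\le0),\qquad t(k)=\beta^{-k}\quad(k\ge0).
\]
Its tails have the sums $\sum_{k\ge1}\alpha^{-k}=\frac1{\alpha-1}$ and
$\sum_{k\ge1}\beta^{-k}=\frac1{\beta-1}$.  Put
\[
  C=\sum_{k\in\ZZ}t(k)=\frac1{\alpha-1}+1+\frac1{\beta-1},\qquad
  N=\frac1{\alpha-1}+n+\frac1{\beta-1}.
\]
Multiplication by $(\alpha-1)(\beta-1)$ turns $C$ into $\alpha\beta-1$
and $N$ into $D$.  Hence $r=N/C$, and (\ref{eqn:bal}) becomes
\begin{equation}\label{eqn:weights}
  Nb_1=1+\frac1{\alpha-1},\qquad Nb_i=1\quad(1<i<n),\qquad
  Nb_n=1+\frac1{\beta-1}.
\end{equation}
In particular, the $b_i$ are positive and add up to $1$.

\subsection{Summing over the days}
The first lemma is the upper bound.

\begin{lemma}\label{lem:upper}
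$\Upsilon_{\BAL}\le r$.
\end{lemma}
\begin{proof}
Let $\vec e$ be admissible, and let its largest rate occur on day $j$.
Define $(x_i)_{i\in\ZZ}$ by $x_i=e_i$ for $1\le i\le n$ and
\[
  x_{1-k}=\alpha^{-k}e_1,\qquad x_{n+k}=\beta^{-k}e_n\qquad(k\ge1).
\]
Every quotient $x_{i+1}/x_i$ lies in $[1/\beta,\alpha]$.  So a step to
the left loses at most a factor $\alpha$, and a step to the right loses
at most a factor $\beta$.  Starting from day $j$, we get
\begin{equation}\label{eqn:above}
  x_{j+k}\ge t(k)\,x_j\qquad(k\in\ZZ).
\end{equation}
By (\ref{eqn:weights}) and (\ref{eqn:above}),
\[
  N\cdot\BAL(\vec e)
  =\frac{e_1}{\alpha-1}+\sum_{i=1}^n e_i+\frac{e_n}{\beta-1}
  =\sum_{i\in\ZZ}x_i
  \ge Cx_j=C\cdot\OPT(\vec e).\qedhere
\]
\end{proof}

\subsection{Summing over the positions of the peak}
The second lemma is the lower bound, together with its equality case.

\begin{lemma}\label{lem:lower}
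Let $\cS$ be a static algorithm.
\begin{enumerate}
\item\label{st:lower} $\Upsilon_\cS\ge r$.
\item\label{st:tight} If $\Upsilon_\cS=r$, then
$\OPT(\vec e_j)=r\,\cS(\vec e_j)$ for every downturn $\vec e_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\in\ZZ$, let $\vec t_j=\langle t(1-j),\ldots,t(n-j)\rangle$.  This
is what the investor sees of a peak whose top is on day $j$.  The
rescaled sequence $\vec t_j/t(-j)$ is admissible, and it equals
$\vec e_j$ when $1\le j\le n$.  Therefore
\begin{equation}\label{eqn:each}
  \OPT(\vec t_j)\le\Upsilon_\cS\cdot\cS(\vec t_j)\qquad(j\in\ZZ).
\end{equation}

Statement~\ref{st:lower}.  We sum (\ref{eqn:each}) over $j$.  The value
$\OPT(\vec t_j)$ is $1$ for $1\le j\le n$.  For $k\ge1$, it is
$\alpha^{-k}$ at $j=n+k$ and $\beta^{-k}$ at $j=1-k$.  Thus
\[
  \sum_{j\in\ZZ}\OPT(\vec t_j)=N,\qquad\text{while}\qquad
  \sum_{j\in\ZZ}\cS(\vec t_j)
  =\sum_{i=1}^n s_i\sum_{j\in\ZZ}t(i-j)=C.
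\]
It follows that $N\le\Upsilon_\cS\,C$.

Statement~\ref{st:tight}.  If $\Upsilon_\cS=N/C$, the two sides of
(\ref{eqn:each}) have the same finite sum, so they are equal for every
$j$.  Now take $1\le j\le n$ and rescale.
\end{proof}

\section{Optimal static algorithms}\label{sec:static}

\subsection{Deriving the main theorem}
We can now prove Theorem~3.4 of \cite{CKLW} in full.

\begin{theorem}[Chen, Kao, Lyuu, and Wong]\label{thm:main}
Let $n\ge2$, let $\alpha,\beta>1$, and let
$r=\frac{n\alpha\beta-(n-1)(\alpha+\beta)+(n-2)}{\alpha\beta-1}$.
\begin{enumerate}
\item\label{st:opt} The least competitive ratio of a deterministic or
randomized static algorithm is $r$, and $\Upsilon_{\BAL}=r$.
\item\label{st:unique} Every optimal static algorithm has the expected
daily amounts $b_1,\ldots,b_n$ of $\BAL$.
\item\label{st:balance} $\OPT(\vec e_j)/\BAL(\vec e_j)=r$ for every
downturn $\vec e_j$.
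\end{enumerate}
\end{theorem}
\begin{proof}
Statements~\ref{st:opt} and~\ref{st:balance} are immediate from
Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

Statement~\ref{st:unique}.  Let $\cS$ be optimal, and put $d_i=s_i-b_i$.
By Lemma~\ref{lem:lower}(\ref{st:tight}), $\cS$ and $\BAL$ earn the same
on each downturn, so $\vec d\cdot\vec e_j=0$ for $1\le j\le n$.  Suppose
that $\vec d\ne0$, and let $k$ be the last day with $d_k\ne0$.  Since
$\sum_i d_i=0$, we have $k\ge2$.  The downturns $\vec e_k$ and
$\vec e_{k-1}$ agree before day $k$, and $\vec d$ vanishes after day
$k$.  Hence
\[
  0=\vec d\cdot(\vec e_k-\vec e_{k-1})
   =d_k\,\alpha^{k-1}(\alpha-\beta^{-1})\ne0,
\]
a contradiction.
\end{proof}

By Statement~\ref{st:unique} and (\ref{eqn:weights}), the dollar
averaging strategy, which spends $1/n$ every day, is an optimal static
algorithm exactly when $n=2$ and $\alpha=\beta$.

\subsection{Comparison with the original proof}
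The proof in \cite{CKLW} first reduces the problem to a finite game with
the payoff matrix $K(i,j)=t(i-j)$, $1\le i,j\le n$.  It then uses three
ingredients, each of which is absent here.
\begin{enumerate}
\item The minimax theorem and linear programming duality give a
criterion for optimality.  In their place, Lemma~\ref{lem:lower}
interchanges two sums.

\item Explicit mixed strategies are proposed for both players.  The
equations saying that they equalize the payoffs are checked by a
calculation with truncated geometric series and a symmetry of $K$.  This
check would remain even if the general theory were trimmed to weak
duality.  On $\ZZ$, however, every row and every column of $t(i-j)$ is
the same series $C$, so there is nothing to check.  The equalizing
property, Statement~\ref{st:balance}, comes out because the two bounds
meet.

\item Uniqueness rests on an inductive evaluation of $\det K$ and on a
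cited characterization of extreme optimal solutions by square
submatrices.  Here it takes one subtraction of consecutive downturns.
\end{enumerate}
The two proofs have the same underlying adversary.  Indeed,
$\vec t_{1-k}=\beta^{-k}\,\vec t_1$ and
$\vec t_{n+k}=\alpha^{-k}\,\vec t_n$ for $k\ge1$.  Collecting these
terms gives $\vec t_1,\ldots,\vec t_n$ the weights
$Nb_n,1,\ldots,1,Nb_1$.  This explains why the adversary's mixed
strategy in \cite{CKLW} is $\BAL$ with its end amounts exchanged.

\section{Open problems}\label{sec:open}
The summation argument relies on two features of the problem, and each
suggests a question about its reach.

First, the amounts $s_i$ do not depend on the position of the peak,
which is what lets us factor them out in Lemma~\ref{lem:lower}.  A
dynamic algorithm can react to the first fall in the rate, so the lemma
does not apply to it.  Can optimal dynamic algorithms, such as that of
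\cite{ZXZD}, also be explained by passing to an unbounded time axis?

Second, the bounds $\alpha$ and $\beta$ are the same every day, so all
the peaks are translates of one another.  We do not treat bounds that
vary with the day.  Is there a substitute for shift invariance that
keeps the proof equally free of calculation in that case?

\end{document}
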